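# Tight Power Approximation for Erasure-Coded Wireless Data Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless data center that stores erasure-coded files must choose transmit powers and scheduling probabilities so that every queue meets its delay target. This design problem has been treated as a convex program. We show that it is not convex, and ask how much extra power a polynomial-time algorithm must spend. Suppose that some design meets all targets with total power $P$ and peak signal-to-noise ratio (SNR) $\Gamma$, and that we must carry a fraction $1-\varepsilon$ of the traffic. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best achievable power is $\Theta(\min\{1/\varepsilon,\ \ln\Gamma/\ln\ln\Gamma\})\,P$ for $\varepsilon\le1/2$ and $\Gamma\ge16$. For the full traffic, the best factor tends to exactly $2$, or 3 dB, as $\Gamma\to0$. The guarantees do not depend on the numbers of servers and files or on the codes.

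## I. Introduction

Erasure codes let a storage system answer a request from many different sets of servers, and a scheduler can use this freedom to keep queues short. Probabilistic scheduling [2] describes the choice by one probability for each file and server, and turns each server into an M/G/1 queue. Thomdapu and Rajawat [1] extended this model to servers that transmit over fading channels, where service times also depend on the transmit powers. They optimize powers and probabilities jointly under Pollaczek–Khinchine (P-K) delay constraints. Appealing to [3], they regard the problem as convex and apply a stochastic compositional gradient method.

The constraints, however, are not jointly convex, as the example in Sec. IV shows. Two effects make the problem hard. On weak links, the second moment in the P-K formula creates economies of scale, so that a quarter of the traffic may need half of the power. On strong links, extra power barely changes the rate, so that a server behaves like a hard capacity.

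Related problems have been studied in several settings. Joint association and power control is NP-hard in the presence of interference [4], whereas the channels here are orthogonal. In machine activation [5], [6], a machine's cost depends on a single load with fixed processing times. Li and Khuller [6] fractionally assign $n-\epsilon$ of $n$ jobs within a factor $1+\ln(n/\epsilon)$ of the optimal cost. Their model does not cover ours, since power changes the relative service times of the files. The closest result is that of Cardinal and Dumeunier [7] on set cover with concave costs. Their greedy bound gives a factor $2$ when a set costs the square root of the number of elements assigned to it. That problem has neither capacities nor link-dependent gains. We know of no earlier approximation guarantee for the model of [1], beyond the trivial one of giving every server the whole budget.

In this paper, we determine the best polynomial-time factor for this model, up to a constant at high SNR and exactly in the low-SNR limit. The main algorithm rounds a linear program by repeated random halving, an idea from quasi-uniform sampling [8]. It protects the capacities by freezing files and servers, in the spirit of Beck [9]. The low-SNR algorithm is a local search whose moves resemble those in [10], [11]. One lower bound starts from label cover, as was done for fixed-cost flows in [12]. The other uses the set systems of [13] in the manner of [7].

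Sec. II gives the model and the question. Sec. III presents the algorithms and their guarantees. Sec. IV gives an example of nonconvexity, and Sec. V concludes. The proofs are in the appendices.

## II. System Model and Problem Formulation

We use the model of [1], with $M$ servers transmitting on orthogonal channels and $N$ files.

### A. Coding

File $i$ is encoded by an $(n_i,k_i)$ MDS code into chunks of length $L$. The chunks are stored on a set $\mathcal S_i$ of $n_i\ge k_i$ servers, and any $k_i$ of them recover the file. Every server stores at least one chunk.

### B. Policy

A request for file $i$ is sent to $k_i$ servers, which include server $j$ with probability $\pi_{ij}$. By [2], the realizable *policies* are the matrices with

$$
0\le\pi_{ij}\le1,\qquad \sum_j\pi_{ij}=k_i,\qquad \pi_{ij}=0\ \text{ for } j\notin\mathcal S_i. \tag{1}
$$

We write $\pi_j$ for the $j$th column, and likewise for other matrices.

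### C. Queuing Model

Requests for file $i$ are Poisson with rate $\lambda_i>0$. Server $j$ has bandwidth $B_j$ and random channel gain $\xi_{ij}$ for file $i$. At power $p$, the service time is

$$
X_{ij}(p)=\frac{L}{B_j\ln(1+p\xi_{ij})}.
$$

The mean queuing delay of a stable queue is

$$
W_j=\frac{\sum_i\pi_{ij}\lambda_i\,\mathbb E X_{ij}(p_j)^2}{2\left(1-\sum_i\pi_{ij}\lambda_i\,\mathbb E X_{ij}(p_j)\right)},
$$

and $W_j=\infty$ for an unstable one. Given a target $D_j>0$, define

$$
a_{ij}(p)=\lambda_i\,\mathbb E\left[X_{ij}(p)+\frac{X_{ij}(p)^2}{2D_j}\right],\qquad u_j(p,x)=\sum_i a_{ij}(p)\,x_i ,
$$

with $a_{ij}(0)=\infty$ and $0\cdot\infty=0$. We call $u_j$ the *load* of server $j$. Clearing the denominator gives

$$
W_j\le D_j\iff u_j(p_j,\pi_j)\le1. \tag{2}
$$

### D. Problem Formulation

A *design* is a power vector $p\ge0$ together with a policy $\pi$. It is *feasible* if (2) holds for all $j$. It is *$\varepsilon$-feasible* if it is feasible for the rates $(1-\varepsilon)\lambda_i$, that is, if every load is at most $1/(1-\varepsilon)$.

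The problem in [1] maximizes a concave increasing utility $U(p)$ over feasible designs with $\sum_jp_j\le P$. We concentrate on meeting the constraints, and restore the utility in Corollary 1.

Let $\bar\xi_j$ be the largest gain that can occur at server $j$. Fix $\varepsilon\in[0,1)$ and $\Gamma\in(0,\infty]$. An algorithm receives a data center and a budget $P$, with the promise that some feasible design $(p^\star,\pi^\star)$ satisfies

$$
\sum_jp_j^\star\le P,\qquad p_j^\star\,\bar\xi_j\le\Gamma\quad\text{for all } j. \tag{3}
$$

The algorithm *achieves factor $\rho$* if, with probability at least $2/3$, it returns an $\varepsilon$-feasible design of total power at most $\rho P$. The SNR bound applies only to the promised design, and $\Gamma=\infty$ removes it.

Let $\rho(\varepsilon,\Gamma)$ be the infimum of the factors achievable in polynomial time. Our goal is to determine this function.

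## III. Approximation Algorithms and Their Limits

### A. Assumptions

Each gain $\xi_{ij}$ is positive and has a given finitely supported distribution, such as an empirical one. Some restriction is necessary, since an exponentially distributed gain makes the mean service time infinite at every power. Our lower bounds use deterministic gains, so they also apply to algorithms that learn the channels from samples.

All data are rational. Logarithms, exponentials and square roots are evaluated to polynomially many bits. The final estimates have enough slack to absorb the resulting errors, which we suppress.

### B. Proposed Algorithms

A *mode* of server $j$ is a pair $(q,x)$ with $q\ge0$, $x\in[0,1]^N$ and $u_j(q,x)\le1$, where $x$ is supported on the files stored at $j$. The mode $(0,0)$ is *idle*. We first relax the problem by letting each server use a random mode. Take the power levels

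$$
Q_j=\{\min(tP/M,\ \Gamma/\bar\xi_j):t=1,\dots,M\},
$$

and consider the following linear system in nonnegative variables $w_{jq}$ and $z_{ijq}$, $q\in Q_j$:

$$
\begin{gathered}
\sum_qw_{jq}=1,\qquad z_{ijq}\le w_{jq}\mathbf 1\{j\in\mathcal S_i\},\qquad \sum_ia_{ij}(q)z_{ijq}\le w_{jq},\\
\sum_{j,q}z_{ijq}=k_i,\qquad \sum_{j,q}q\,w_{jq}\le2P.
\end{gathered}\tag{4}
$$

Rounding each $p_j^\star$ up to a level shows that (4) is feasible. A solution defines a random mode $(q_j,x_j)$, equal to $(q,\ z_{\cdot jq}/w_{jq})$ with probability $w_{jq}$.

Algorithm 1 pays outright for all modes whose power is not far above the mean. It passes the rare, expensive modes to Algorithm 2.

> **Algorithm 1: Split and round** (parameter $0<\eta\le1/6$)
>
> 1. Solve (4) and put $m_j=\mathbb Eq_j$. Call a mode of server $j$ *rare* if its power exceeds $m_j/\eta$. Put $y_j=\mathbb E[x_j\mathbf 1\{\text{not rare}\}]$ and $r_j=\mathbb E[x_j\mathbf 1\{\text{rare}\}]$.
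> 2. Let $J_i=\{j:y_{ij}<1-2\eta\}$. Call file $i$ *deficient* if $\sum_{j\in J_i}r_{ij}\ge\eta$.
> 3. Form a new random mode for each server $j$. Multiply the probability of each rare mode by $1/\eta$, and give the remaining probability to the idle mode. Set coordinate $i$ to zero unless $i$ is deficient and $j\in J_i$.
> 4. Apply Algorithm 2 to these random modes to obtain $(\tilde p,g)$.
> 5. Set $p_j=m_j/\eta+\tilde p_j$ and
> $$
> \hat\pi_{ij}=\begin{cases}1,&j\notin J_i,\\ y_{ij}+2\eta g_{ij},&j\in J_i\text{ and } i\text{ is deficient},\\ y_{ij}/(1-2\eta),&\text{otherwise.}\end{cases}
> $$
> 6. Decrease entries of $\hat\pi$ until each row $i$ sums to $k_i$. Output the resulting design $(p,\pi)$.

Algorithm 2 gives each server a list of modes and repeatedly discards a random half. A file is frozen as soon as its service drifts too far. A server is frozen as soon as frozen files occupy too much of it. Below, $x\mathbf 1_F$ denotes $x$ with the coordinates outside $F$ set to zero.

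> **Algorithm 2: Halving with freezing** (input: random modes $(q_j,x_j)$, with $\mu_i=\sum_j\mathbb Ex_{ij}$)
>
> 1. Let $R$ be the least power of two with $R\ge\max\{2^{20},8M^2\}$. Give each server a list of $R$ entries, each of weight $1/R$. The list has $\lfloor Rw\rfloor$ copies of each non-idle mode of probability $w$, and its other entries are idle.
> 2. Let $g_j$ be the weighted sum of the vectors $x$ in list $j$, and write $G_i=\sum_jg_{ij}$. Set $\tilde p=0$. All files and servers start *live*, and freezing is permanent.
> 3. While $R>2^{20}$, perform *stage $R$*:
>    - Set $F=\emptyset$. For an entry $\nu=(q_\nu,x_\nu)$ of list $j$, write $\phi_\nu=u_j(q_\nu,x_\nu\mathbf 1_F)$ for the current $F$.
>    - Pair up the entries of each live server. Visit all pairs in a fixed order, and do the following whenever the pair's server $j$ is still live.
>      - (a) By a fair coin, move the weight of one entry to the other. For each live file $i$, update $g_{ij}$ to the new weighted sum.
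>      - (b) Freeze, and add to $F$, each live file whose $G_i$ differs from its value at the start of the stage by more than $\mu_iR^{-1/4}$.
>      - (c) Freeze each live server $l$ with $\sum_\nu\phi_\nu>1$, and add $\sum_\nu q_\nu$ to $\tilde p_l$. Both sums run over all $R$ entries of its list.
>    - For each server $j$ that is still live, add $\sum_\nu q_\nu\sqrt{\phi_\nu}$ to $\tilde p_j$, and then delete its entries of weight zero. Halve $R$.
> 4. For each live server $j$, add $\sum_\nu q_\nu$ to $\tilde p_j$. Output $(\tilde p,g)$.

At low SNR we work with linear rates. Let $\bar u_j(s,x)$ be the load $u_j(s,x)$ with $\ln(1+s\xi_{ij})$ replaced by $s\xi_{ij}$. Then

$$
\bar u_j(s,x)=\frac{\alpha_j\cdot x}{s}+\frac{\beta_j\cdot x}{s^2}
$$

for nonnegative vectors $\alpha_j,\beta_j$. Let $s_j(x)$ solve $\bar u_j(s,x)=1$, with $s_j(0)=0$. Define

$$
c_j(s)=\frac{e^{s\bar\xi_j}-1}{\bar\xi_j},\qquad \Psi(\pi)=\sum_jc_j(s_j(\pi_j)).
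$$

The function $c_j$ converts a power for linear rates into a sufficient power for Shannon rates.

> **Algorithm 3: Local search** (for $\Gamma\le1/20$)
>
> 1. By linear programming, find a policy with $\bar u_j(\min\{P,\Gamma/\bar\xi_j\},\pi_j)\le1$ for all $j$.
> 2. Repeat the following $\lceil3M\ln(4M/\Gamma)\rceil$ times. Put $s_l=s_l(\pi_l)$. For each server $j$ and each $d=\min\{t\Gamma P/M,\ \Gamma/\bar\xi_j\}$ with $t=1,\dots,\lceil M/\Gamma\rceil$, solve the linear program
> $$
> \min_{\pi'}\ c_j(s_j+d)+\sum_{l\ne j}c_l(s_l)\,\frac{1+\bar u_l(s_l,\pi'_l)}2 \tag{5}
> $$
> over policies with $\bar u_j(s_j+d,\pi'_j)\le1$ and $\pi'_l\le\pi_l$ for $l\ne j$. Replace $\pi$ by the solution of smallest value.
> 3. Output $\pi$ and the powers $p_j=\sqrt{1-\varepsilon}\;c_j(s_j(\pi_j))$.

### C. Performance Analysis

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For $\varepsilon\in[0,1/2]$ and $\Gamma\in[16,\infty]$, put*

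$$
\Phi=\min\left\{\frac1\varepsilon,\ \frac{\ln\Gamma}{\ln\ln\Gamma}\right\}.
$$

*If $\Phi<\infty$, Algorithm 1 with a suitable $\eta$ achieves factor $C\Phi$, and achieving factor $c\Phi$ is NP-hard. If $\varepsilon=0$ and $\Gamma=\infty$, achieving any constant factor is NP-hard.*

**Theorem 2.** *Let $\varepsilon\in[0,1)$. For $\Gamma\le1/20$, Algorithm 3 deterministically achieves factor $(2+16\Gamma)\sqrt{1-\varepsilon}$, in time polynomial in the input size and $1/\Gamma$. For every $\Gamma>0$, achieving any constant factor below $2\sqrt{1-\varepsilon}$ is NP-hard.*

**Table I.** The best polynomial-time factor, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

| Traffic carried | Peak SNR | Power factor |
|---|---|---|
| all | $\Gamma\le 1/20$ | between $2$ and $2+16\Gamma$ |
| all | $\Gamma\ge16$ | $\Theta(\ln\Gamma/\ln\ln\Gamma)$ |
| all | unrestricted | no constant |
| $1-\varepsilon$, with $0<\varepsilon\le1/2$ | unrestricted | $\Theta(1/\varepsilon)$ |

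To prove Theorem 1, we show that a file is frozen in stage $R$ with probability $e^{-\Omega(\sqrt R)}$. Serving a fraction $\phi$ of a mode's load costs about a fraction $\sqrt\phi$ of its power, so the frozen files are cheap. Algorithm 1 therefore spends $O(P/\eta)$ and adds $O(\eta)$ to each load. The excess load is absorbed either by the dropped traffic or by the higher rates that the extra power provides. Appendix A has the details.

The factor $2$ in Theorem 2, proved in Appendix B, comes from the second moment in the P-K formula. With linear rates and stability constraints alone, the problem would be a linear program.

**Corollary 1.**

*(a) With an additional power $P$, the designs of Theorems 1 and 2 also attain at least the optimal utility of the problem in [1], up to the accuracy of solving one convex program.*

*(b) Without exceeding the budget $P$, an absolute constant fraction of the traffic can be carried in randomized polynomial time, at any SNR. For small $\Gamma$, a fraction $1/4-O(\Gamma)$ can be carried. Guaranteeing any constant fraction above $1/4$ is NP-hard.*

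*Proof.* (a) Add to $p$ a maximizer of $U$ over $\{p\ge0:\sum_jp_j\le P\}$. Raising powers lowers loads and raises $U$.

(b) Apply Theorem 1 with $\varepsilon=1/2$ and $\Gamma=\infty$, and divide all powers by $2C$. By Lemma 1(a) below, the loads grow by at most $4C^2$. The other two claims follow from Theorem 2. ∎

## IV. Numerical Example

Take one file replicated on two servers, with $k_1=1$, $\lambda_1=1/4$, $L=B_j=\xi_{1j}=1$, $D_j=1/2$ and $P=1$. Table II evaluates the P-K formula for three designs. The first two are feasible and their midpoint is not. Hence the feasible set of the problem in [1] is not convex.

**Table II.** Two feasible designs and their midpoint.

| Powers | Policy | Largest delay (target $0.5$) |
|---|---|---|
| $(1,0)$ | $(1,0)$ | $0.407$ |
| $(0,1)$ | $(0,1)$ | $0.407$ |
| $(1/2,1/2)$ | $(1/2,1/2)$ | $0.550$ |

## V. Conclusion and Future Scope

The extra power that an efficient algorithm needs in an erasure-coded wireless data center is governed by the peak SNR and the fraction of traffic that may be dropped. For the full traffic it is 3 dB in the low-SNR limit, and the factor grows as $\ln\Gamma/\ln\ln\Gamma$ at high SNR.

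The constant $C$ in Theorem 1 is very large, so that theorem settles the order of growth without giving a practical design rule. The exact factor at moderate SNR remains open. Our hard instances store files on many servers, and better factors may be possible for a fixed short code.

## Appendix A: Proof of Theorem 1

We begin with two properties of the load. For finite $\Gamma$, write $\Lambda=1+\ln(1+\Gamma)$.

**Lemma 1.** *Let $p,q>0$ and $x\ge0$.*

*(a) $u_j(p,x)\le\max\{1,q^2/p^2\}\,u_j(q,x)$.*

*(b) If $q\bar\xi_j\le\Gamma<\infty$ and $K\ge1$, then $u_j(Kq,x)\le u_j(q,x)/(1+\Lambda^{-1}\ln K)$.*

*Proof.* (a) Service times decrease with power. For $p\le q$, concavity gives $\ln(1+p\xi)\ge(p/q)\ln(1+q\xi)$, so $X_{ij}(p)\le(q/p)X_{ij}(q)$.

(b) For $0<z\le\Gamma$ we have $(1+1/z)\ln(1+z)\le\Lambda$. By concavity,

$$
\ln(1+Kz)-\ln(1+z)=\ln\left(\frac1{1+z}+\frac{z}{1+z}K\right)\ge\frac{z\ln K}{1+z}\ge\frac{\ln K}\Lambda\ln(1+z).
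$$

Thus every service time shrinks by a factor of at least $1+\Lambda^{-1}\ln K$. ∎

**Lemma 2.** *Suppose that each random mode given to Algorithm 2 has at most $M$ non-idle values, and that each $\mu_i$ is either $0$ or at least $1$. Then the output always satisfies*

$$
0\le g_{ij}\le1,\qquad \sum_jg_{ij}\ge\mu_i/2,\qquad u_j(\tilde p_j,g_j)\le3,
$$

*and $g_{ij}=0$ whenever $\mathbb Ex_{ij}=0$. Moreover, $\mathbb E\tilde p_j\le C_0\,\mathbb Eq_j$ with $C_0=2^{20}+1$.*

*Proof.* The weights of each list always sum to one. While file $i$ and server $j$ are both live, $g_{ij}$ is the weighted sum of the $i$th coordinates in list $j$. Once either is frozen, $g_{ij}$ never changes. This proves the claims on the range and support of $g$.

Weights in stage $R$ are at most $2/R$. So if $i$ and $j$ are live at the start of that stage, then throughout it

$$
g_{ij}\le\frac2R\sum_\nu x_{\nu,i}, \tag{6}
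$$

where the sum is over list $j$ at the start of the stage. Files with $\mu_i=0$ always have $G_i=0$ and are never frozen, so we ignore them.

*Coverage.* Initially $\mu_i-M^2/R\le G_i\le\mu_i$, so $G_i\ge7\mu_i/8$. One coin changes $G_i$ by at most $1/R$. By rule (b), stage $R$ therefore changes it by at most

$$
\mu_iR^{-1/4}+1/R\le2\mu_iR^{-1/4}.
$$

Since $\sum_{h\ge21}2\cdot2^{-h/4}<3/8$, we always have $\mu_i/2\le G_i\le2\mu_i$.

*Load.* Fix server $j$. Consider a stage $R$ at whose end $j$ is still live, and take the final values of $F$ and $\phi_\nu$ in that stage. Rule (c) gives $\sum_\nu\phi_\nu\le1$. Also $\tilde p_j\ge\sum_\nu q_\nu\sqrt{\phi_\nu}$, so $\tilde p_j^2\ge\sum_\nu q_\nu^2\phi_\nu$. By (6) and Lemma 1(a),

$$
u_j(\tilde p_j,g_j\mathbf 1_F)\le\frac2R\sum_{\nu:\,\phi_\nu>0}\phi_\nu\left(1+\frac{q_\nu^2}{\tilde p_j^2}\right)\le\frac4R.
$$

These bounds sum to less than $1$ over all stages.

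The files not yet counted are those live at the start of the stage in which $j$ is frozen, or those live at step 4 if $j$ is never frozen. They satisfy (6) for the last list of $j$, and $\tilde p_j$ is at least every power in that list. Their load is therefore at most $2$, and the total load is at most $3$.

*Power.* Condition on the state at the start of stage $R$, and fix a live file $i$. As the pairs are visited, $G_i$ is a martingale. At a pair $\{\nu,\nu'\}$, its increment is zero if the file or the server is frozen. Otherwise the increment is $\pm(x_{\nu,i}-x_{\nu',i})/R$ with a fair sign. The squared bounds on the increments sum to at most

$$
\frac1{R^2}\sum_{\{\nu,\nu'\}}(x_{\nu,i}+x_{\nu',i})\le\frac{G_i}R\le\frac{2\mu_i}R,
$$

where $G_i$ is taken at the start of the stage. If $i$ is frozen during the stage, its final deviation exceeds $\mu_iR^{-1/4}$. The Azuma–Hoeffding inequality and $\mu_i\ge1$ give

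$$
\Pr(i\in F)\le\gamma_R:=2e^{-\sqrt R/4}.
$$

Evaluate $\phi_\nu$ at the final $F$. Since $u_j(q_\nu,x_\nu)\le1$, linearity gives $\mathbb E\phi_\nu\le\gamma_R$, and hence $\mathbb E\sqrt{\phi_\nu}\le\sqrt{\gamma_R}$. The set $F$ only grows during the stage. By Markov's inequality, a live server is therefore frozen in the stage with probability at most $R\gamma_R$.

Let $\bar q_j$ be the weighted mean power in list $j$. If $j$ is live at the start of the stage, then $\sum_\nu q_\nu=R\bar q_j$ at that time. The conditional expected increase of $\tilde p_j$ in the stage is thus at most

$$
\left(R\sqrt{\gamma_R}+R^2\gamma_R\right)\bar q_j.
$$

Over the whole run, $\bar q_j$ is a nonnegative martingale with initial value at most $\mathbb Eq_j$. The coefficients above sum to less than $1$ over $R=2^{21},2^{22},\dots$. Step 4 adds at most $2^{20}\bar q_j$. Hence $\mathbb E\tilde p_j\le C_0\,\mathbb Eq_j$. ∎

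**Lemma 3.** *Algorithm 1 runs in polynomial time and returns a design with*

$$
\mathbb E\sum_jp_j\le\frac{2(1+C_0)P}\eta,\qquad u_j(p_j,\pi_j)\le u_j(m_j/\eta,\,y_j)+9\eta\le1+9\eta .
$$

*Proof.* By Markov's inequality, the rare modes of a server have total probability at most $\eta$. Step 3 is therefore well defined, and the new mode of server $j$ has mean power at most $m_j/\eta$. For a deficient file, $\mu_i=\eta^{-1}\sum_{j\in J_i}r_{ij}\ge1$. For any other file, $\mu_i=0$. So Lemma 2 applies, and the power bound follows from $\sum_jm_j\le2P$. The lists have length $O(M^2)$, so the running time is polynomial.

The entries of $\hat\pi$ lie in $[0,1]$ and vanish for $j\notin\mathcal S_i$. We check that row $i$ sums to at least $k_i$. Let $\kappa=k_i-|\{j:j\notin J_i\}|$. If $\kappa\le0$ there is nothing to prove. Otherwise $\kappa\ge1$, since $\kappa$ is an integer. By (4) and $y_{ij}+r_{ij}\le1$,

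$$
\sum_{j\in J_i}(y_{ij}+r_{ij})\ge\kappa.
$$

If $i$ is deficient, Lemma 2 gives $2\eta\sum_{j\in J_i}g_{ij}\ge\sum_{j\in J_i}r_{ij}$. If it is not, then $\sum_{j\in J_i}y_{ij}\ge\kappa-\eta\ge(1-2\eta)\kappa$. In both cases $\sum_{j\in J_i}\hat\pi_{ij}\ge\kappa$, so step 6 produces a policy.

Finally, $\pi_j\le y_j/(1-2\eta)+2\eta g_j$. Each mode that is not rare has load at most $1$ at power $m_j/\eta$, so $u_j(m_j/\eta,y_j)\le1$. The load bound now follows from $1/(1-2\eta)\le1+3\eta$ and $u_j(\tilde p_j,g_j)\le3$. ∎

For the lower bound we use *label cover*. An instance consists of a biregular bipartite graph $(\mathcal U,\mathcal V,E)$ with degrees $d_{\mathcal U},d_{\mathcal V}$, alphabets $\Sigma_{\mathcal U},\Sigma_{\mathcal V}$, and maps $f_e:\Sigma_{\mathcal U}\to\Sigma_{\mathcal V}$. A labeling satisfies the edge $e=(u,v)$ if $f_e$ maps the label of $u$ to that of $v$.

The PCP theorem and parallel repetition [14], [15], in the regular form of [16], give an absolute constant $b$ with the following property. For every fixed $\delta\in(0,1/2)$, with alphabets of size at most $\delta^{-b}$, it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where none satisfies more than a fraction $\delta$.

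**Lemma 4.** *There is an absolute constant $b'$ such that, for every integer $K\ge3$, it is NP-hard to distinguish the following cases.*

*(i) Some feasible design satisfies (3) with $\Gamma=K^{b'K}$.*

*(ii) Every $(1/K)$-feasible design has total power greater than $KP/144$.*

*Proof.* Take a label cover instance with $\delta=K^{-6}$. Put

$$
Z=\lceil K^{6b}\rceil,\qquad H=Z(KZ)^{2K},\qquad \theta=|\mathcal V|/|\mathcal U|,\qquad P=3|\mathcal V|.
$$

Then $H\le K^{b'K}$ for a suitable $b'$.

*Construction.* Let $L=1$ and $k_i=1$ for all files. There is a *left server* $(u,\sigma)$ for each $u\in\mathcal U$ and $\sigma\in\Sigma_{\mathcal U}$. There is a *right server* $(v,\tau)$ for each $v\in\mathcal V$ and $\tau\in\Sigma_{\mathcal V}$. Right servers have $B_j=D_j=1$.

Each $v\in\mathcal V$ has a *vertex file* of rate $1/3$, stored with gain $1$ on all servers $(v,\tau)$. Its load coefficient satisfies

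$$
a(1)\le1,\qquad a(p)\ge\frac1{3p}. \tag{7}
$$

Each edge $e=(u,v)$ and label $\tau\in\Sigma_{\mathcal V}$ give an *edge file* $(e,\tau)$ of rate $\lambda$. It is stored with gain $H$ on $(v,\tau)$, and with gain $1/\theta$ on each $(u,\sigma)$ with $f_e(\sigma)=\tau$. Thus each right server stores $d_{\mathcal V}$ edge files and each left server stores $d_{\mathcal U}$.

Choose a rational $\lambda$ so that an edge file on a right server has $d_{\mathcal V}\,a(1/Z)\in[1-1/K,\,1]$. Let $\ell=\ln(1+H/Z)$, so that $\ell\ge2K\ln(KZ)$. For $p\le K$,

$$
\ln(1+pH)\le\ell+\ln(KZ)\le\left(1+\frac1{2K}\right)\ell.
$$

An edge file on a right server therefore has

$$
d_{\mathcal V}\,a(p)\ge\frac{1-1/K}{(1+1/(2K))^2}\ge1-\frac2K\qquad\text{for } p\le K. \tag{8}
$$

Left servers have $B_j=4\lambda d_{\mathcal U}$ and $D_j=1/(2B_j)$. An edge file on a left server at power $\theta s$ then has

$$
d_{\mathcal U}\,a(\theta s)=\frac14\left(\frac1{\ln(1+s)}+\frac1{\ln^2(1+s)}\right). \tag{9}
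$$

This quantity is less than $1$ at $s=1$, and is always at least $1/(4s^2)$.

*Completeness.* Suppose that a labeling satisfies all edges, and call a server *chosen* if its label is the label of its vertex. Give power $\theta$ to the chosen left servers and $0$ to the other left servers. Give power $1$ to the chosen right servers and $1/Z$ to the other right servers.

An unchosen right server serves all its edge files. A chosen right server serves only its vertex file. Its edge files go to chosen left servers, which store them because every edge is satisfied. All loads are at most $1$, the total power is at most $3|\mathcal V|$, and the peak SNR is at most $H$. So (i) holds.

*Soundness.* Suppose that a $(1/K)$-feasible design has total power at most $KP/144=K|\mathcal V|/48$. All its loads are at most $1+2/K$. For at least half of the vertices $v$, the powers of the servers $(v,\tau)$ sum to at most $K/24$. Fix such a $v$.

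Let $p_\tau$ be the power of $(v,\tau)$ and let $\omega_\tau$ be its share of the vertex file. Let $A_\tau$ be the share of an edge file that is sent to left servers, averaged over the edge files stored at $(v,\tau)$. By (7) and (8),

$$
\left(1-\frac2K\right)(1-A_\tau)+\frac{\omega_\tau}{3p_\tau}\le1+\frac2K,
$$

where the second term is read as zero if $p_\tau=0$. Hence $\omega_\tau\le3p_\tau(A_\tau+4/K)$. Summing over $\tau$ gives

$$
1\le\frac K8\left(\max_\tau A_\tau+\frac4K\right),
$$

so $\max_\tau A_\tau\ge4/K$. Label $v$ by a maximizer $\tau(v)$, and label the other vertices of $\mathcal V$ arbitrarily. On average over all edges $e=(u,v)$, a share of at least $2/K$ of the file $(e,\tau(v))$ goes to left servers.

Write the power of $(u,\sigma)$ as $\theta s_{u\sigma}$. The average over $u$ of $\sum_\sigma s_{u\sigma}$ is at most $K/48$. By (9), the share that $(u,\sigma)$ takes of its $d_{\mathcal U}$ files averages at most $8s_{u\sigma}^2$.

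Call $\sigma$ a *candidate* for $u$ if $s_{u\sigma}\ge6/K^2$. Of the average share $2/K$ found above, servers of non-candidate labels account for at most

$$
8\cdot\frac6{K^2}\cdot\frac K{48}=\frac1K.
$$

Each file has total share $1$. So for at least a fraction $1/K$ of the edges $e=(u,v)$, some candidate $\sigma$ for $u$ has $f_e(\sigma)=\tau(v)$.

The average number of candidates per vertex is at most $K^3/288$. By Markov's inequality and regularity, at most a fraction $1/(2K)$ of the edges meet a vertex $u$ with more than $K^4$ candidates. Label each $u$ by a uniformly random candidate, if it has one. The expected fraction of satisfied edges is at least $1/(2K^5)>\delta$. Therefore (ii) holds whenever no labeling satisfies more than a fraction $\delta$. ∎

*Proof of Theorem 1.* For $\varepsilon>0$, take $\eta=\varepsilon/10$. By Lemma 3, every load is at most $1+0.9\varepsilon<1/(1-\varepsilon)$, and the expected power is $O(P/\varepsilon)$.

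For $\Gamma<\infty$, take $\eta=\ln\Lambda/(100\Lambda)$ and $K=1/(2\eta)$. Then $K\ge\sqrt\Lambda$, so $\Lambda^{-1}\ln K\ge50\eta$. Also $50\eta\le1$.

The modes of server $j$ with $q\le2m_j$ have probability at least $1/2$. They are not rare, and they satisfy $Kq\le m_j/\eta$ and $q\bar\xi_j\le\Gamma$. By Lemma 1(b), each has load at most $1/(1+50\eta)\le1-25\eta$ at power $m_j/\eta$. Hence

$$
u_j(m_j/\eta,\,y_j)\le1-12.5\,\eta.
$$

By Lemma 3, every load is at most $1-3.5\eta$. The design is thus feasible, with expected power $O(P\ln\Gamma/\ln\ln\Gamma)$.

Taking the better of the two choices and applying Markov's inequality proves the upper bound.

For the lower bound with $\Phi<\infty$, let $K$ now be the largest integer with $K\le1/\varepsilon$ and $K^{b'K}\le\Gamma$. Then $K+1=\Omega(\Phi)$. Every $\varepsilon$-feasible design is $(1/K)$-feasible. So if $K\ge3$, Lemma 4 shows that achieving factor $K/144$ is NP-hard. If $K<3$, then $\Phi=O(1)$, and the claim follows from Lemma 8 below because $2\sqrt{1-\varepsilon}\ge\sqrt2$. If $\varepsilon=0$ and $\Gamma=\infty$, Lemma 4 applies with every $K$. ∎

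## Appendix B: Proof of Theorem 2

We first relate linear rates to Shannon rates.

**Lemma 5.** *We have $\bar u_j(p_j^\star,\pi_j^\star)\le1$. Every policy $\pi$ is feasible with the powers $c_j(s_j(\pi_j))$. Every policy $\pi'$ admissible in (5) has objective value at least $\Psi(\pi')$.*

*Proof.* The first claim follows from $\ln(1+z)\le z$. For $\xi\le\bar\xi_j$, concavity gives

$$
\ln(1+c_j(s)\xi)\ge\frac{\xi}{\bar\xi_j}\ln(1+c_j(s)\bar\xi_j)=s\xi,
$$

which proves the second.

For the third, note that $s_j(\pi'_j)\le s_j+d$. For $l\ne j$, put $v=\bar u_l(s_l,\pi'_l)\le1$. The form of $\bar u_l$ gives

$$
s_l(\pi'_l)\le s_l\sqrt v\le s_l\,\frac{1+v}2.
$$

Since $c_l$ is increasing and convex with $c_l(0)=0$, we get $c_l(s_l(\pi'_l))\le c_l(s_l)(1+v)/2$. ∎

Fix a policy $\pi$ and put $s_j=s_j(\pi_j)$. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, and set

$$
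e_j=s_j\,\bar u_j(s_j,\ \pi_j\wedge\pi^\star_j).
$$

**Lemma 6.** *We have $0\le e_j\le p_j^\star$ and $\bar u_j(s_j+p_j^\star-e_j,\ \pi_j\vee\pi_j^\star)\le1$.*

*Proof.* If $s_j=0$ or $p_j^\star=0$, one of the two columns vanishes and the claim is immediate. Otherwise let $h(s,x)=s\,\bar u_j(s,x)$. This is linear in $x$, and nonincreasing in $s$ when $x\ge0$. Put $y=\pi_j\wedge\pi_j^\star$ and $s'=s_j+p_j^\star-e_j$. We must show that $h(s',\pi_j\vee\pi_j^\star)\le s'$.

If $s_j\ge p_j^\star$, then $e_j\le h(s_j,\pi_j^\star)\le p_j^\star$. Hence $s'\ge s_j$, and

$$
h(s',\pi_j\vee\pi_j^\star)\le h(s_j,\pi_j)+h(s_j,\pi_j^\star)-h(s_j,y)\le s'.
$$

If $s_j<p_j^\star$, then $e_j\le s_j<p_j^\star$. Hence $s'\ge p_j^\star$, and

$$
h(s',\pi_j\vee\pi_j^\star)\le h(p_j^\star,\pi_j^\star)+h(s_j,\pi_j-y)\le s'. \qquad ∎
$$

**Lemma 7.** *For $\Gamma\le1/20$, one iteration of Algorithm 3 turns $\pi$ into a policy $\pi'$ with*

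$$
\Psi(\pi')-\Psi(\pi)\le\frac1M\left[(1+\Gamma)^2P-\left(\tfrac12-2\Gamma\right)\Psi(\pi)\right].
$$

*Proof.* We exhibit one admissible move for each server and average their values. Let

$$
\Delta_i=\sum_l(\pi_{il}-\pi_{il}^\star)_+=\sum_j(\pi_{ij}^\star-\pi_{ij})_+ .
$$

Define $\pi^{(j)}$ by $\pi^{(j)}_j=\pi_j\vee\pi_j^\star$ and

$$
\pi^{(j)}_{il}=\pi_{il}-\frac{(\pi_{il}-\pi_{il}^\star)_+\,(\pi_{ij}^\star-\pi_{ij})_+}{\Delta_i}\qquad(l\ne j),
$$

with $0/0=0$. This is a policy, and for every $l$,

$$
\sum_{j\ne l}\left(\pi_l-\pi_l^{(j)}\right)=\pi_l-\pi_l\wedge\pi_l^\star. \tag{10}
$$

Round $p_j^\star-e_j$ up to the nearest increment $d_j$ tried by the algorithm. Then $d_j\le p_j^\star-e_j+\Gamma P/M$ and $d_j\bar\xi_j\le\Gamma$. By Lemma 6, $\pi^{(j)}$ is admissible in (5) for $(j,d_j)$. Let $V_j$ be its objective value. By (10),

$$
\sum_j\left(V_j-\Psi(\pi)\right)=\sum_j\left[c_j(s_j+d_j)-c_j(s_j)\right]-\frac12\sum_{l:\,s_l>0}c_l(s_l)\left(1-\frac{e_l}{s_l}\right). \tag{11}
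$$

For the first sum, we have

$$
c_j(s_j+d_j)-c_j(s_j)=c_j(d_j)+\left(\exp(d_j\bar\xi_j)-1\right)c_j(s_j)\le(1+\Gamma)d_j+\tfrac32\Gamma\,c_j(s_j).
$$

For the second, note that $c_l(s)/s\le\exp(s\bar\xi_l)=1+\bar\xi_l\,c_l(s)$ and $e_l\bar\xi_l\le p_l^\star\bar\xi_l\le\Gamma$. Hence

$$
c_l(s_l)\,\frac{e_l}{s_l}\le e_l+\Gamma c_l(s_l).
$$

The right side of (11) is therefore at most

$$
(1+\Gamma)^2P-\left(\tfrac12-2\Gamma\right)\Psi(\pi)-\left(\tfrac12+\Gamma\right)\sum_je_j.
$$

Drop the last term and divide by $M$. The claim follows because $\Psi(\pi')\le\min_jV_j$ by Lemma 5. ∎

**Lemma 8.** *For every $\Gamma>0$ and $\varepsilon\in[0,1)$, achieving a constant factor below $2\sqrt{1-\varepsilon}$ is NP-hard.*

*Proof.* We use the following result of Feige, Lovász and Tetali [13], which is also the starting point of [7, Theorem 3]. Fix $A,\delta>0$, and consider a family of subsets of an $n$-element set, each of size $n/t$. It is NP-hard to distinguish two cases:

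- Some $t$ of the sets partition the elements.
- For every $r\le At$, any $r$ sets cover at most a fraction $1-(1-1/t)^r+\delta$ of the elements.

We may assume that every element lies in some set. Instances with bounded $t$ can be solved by enumeration, so we may also take $t$ as large as we wish. Choosing $A$ large and renaming $\delta$, the second case says that, for every $r\ge0$, any $r$ sets miss at least a fraction $e^{-r/t}-\delta$ of the elements.

Create a server for each set, and a file for each element, stored on the sets that contain it. Let $k_i=L=B_j=1$, $D_j=1/2$ and $P=t$. Let all gains equal a small rational $\zeta\le\Gamma$, and put

$$
\lambda_i=\frac tn\cdot\frac{\zeta^2}{(1+\zeta)(1+2\zeta)}.
$$

The inequalities $z/(1+z)\le\ln(1+z)\le z$ give

$$
a_{ij}(1)\le\frac tn,\qquad a_{ij}(p)\ge\frac{t}{n(1+2\zeta)^2p^2}.
$$

In the first case, unit power on the $t$ sets of the partition gives a feasible design satisfying (3).

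In the second case, take any $\varepsilon$-feasible design and put $\ell_j=(t/n)\sum_i\pi_{ij}$. Then $\ell_j\le1$, $\sum_j\ell_j=t$, and

$$
p_j\ge\frac{\sqrt{(1-\varepsilon)\ell_j}}{1+2\zeta}. \tag{12}
$$

For $0<z<1$, let $r$ be the number of servers with $\ell_j>z$. The elements missed by these $r$ sets are served entirely by the other servers. Therefore

$$
\frac1t\sum_j\min\{\ell_j,z\}\ge\frac{zr}t+e^{-r/t}-\delta\ge z\left(1+\ln\frac1z\right)-\delta,
$$

where the last step minimizes over real $r$. For $z\ge1$, the left side equals $1$. The identity $\sqrt\ell=\frac14\int_0^\infty\min\{\ell,z\}\,z^{-3/2}\,dz$ now gives

$$
\frac1t\sum_j\sqrt{\ell_j}\ge\frac12+\frac14\int_0^1\left(z\left(1+\ln\frac1z\right)-\delta\right)_+z^{-3/2}\,dz.
$$

By monotone convergence, the right side tends to $\frac12+\frac32=2$ as $\delta\to0$. By (12), taking $\delta$ and $\zeta$ small makes the total power exceed $\rho P$ for any fixed $\rho<2\sqrt{1-\varepsilon}$. ∎

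*Proof of Theorem 2.* The lower bound is Lemma 8. For the upper bound, step 1 of Algorithm 3 is feasible by Lemma 5, and its policy has $\Psi\le(1+\Gamma)MP\le2MP$. Put

$$
\Psi^\star=\frac{2(1+\Gamma)^2}{1-4\Gamma}\,P\le(2+15.2\,\Gamma)P.
$$

Lemma 7 states that

$$
\Psi(\pi')-\Psi^\star\le\left(1-\frac{1-4\Gamma}{2M}\right)\left(\Psi(\pi)-\Psi^\star\right).
$$

Since $1-4\Gamma\ge4/5$, after $\lceil3M\ln(4M/\Gamma)\rceil$ iterations we have

$$
\Psi\le\Psi^\star+\Gamma P/2<(2+16\Gamma)P.
$$

By Lemma 5, the powers $c_j(s_j(\pi_j))$ make $\pi$ feasible. By Lemma 1(a), multiplying them by $\sqrt{1-\varepsilon}$ gives an $\varepsilon$-feasible design. ∎
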